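\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\OmegaT}{\tilde\Omega}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Atom}{\mathrm{Atom}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\Path}{\mathrm{path}}
\newcommand{\Mix}{\mathrm{mix}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
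\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Wide Masked Transformers without Positional Encoding\\ Need Exactly Four Layers on Lipschitz Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Furuya, de Hoop and Peyr\'e established a universality theorem for masked transformers acting on space-time distributions of tokens, with a depth that may grow with the precision. We determine the depth that this architecture, which has no positional encoding, needs when its width is unrestricted. The answer is four. Consider the contexts that are $C$-Lipschitz in time, or those with mass at least $\sigma>0$ at time zero. On either family, a masked transformer of any depth is a uniform limit of transformers with four attention layers. These limits are exactly the maps that are continuous once time is replaced by rank and that ignore the timing of an initial stationary stretch. Three layers do not suffice, whatever the embedding dimension, heads and MLPs: we construct pairs of Lipschitz contexts on which all three-layer transformers return the same output. On $C$-Lipschitz contexts of scalar tokens, every average of the tokens with a continuous, non-constant positional weight needs exactly four layers. For ordinary token sequences with a common Lipschitz bound, uniformly over their length, the corresponding number is three.
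\end{abstract}

\section{Introduction}

A causal mask gives a transformer~\cite{vaswani} some access to the order of its tokens, even when no position is supplied. The first layer cannot use this order, since it sees each prefix as a bag of tokens. Later layers can, because the tokens that they attend to have already summarized their own prefixes. We ask how many layers it takes before all the accessible information about the order has been extracted, when one network must serve for every number of tokens.

\paragraph{Universality for arbitrarily long contexts.}
Early universality theorems fix the number of tokens~\cite{yun}. Furuya, de Hoop and Peyr\'e~\cite{fdp} removed this restriction by representing a context as a probability measure. For masked attention they use measures in space and time, following~\cite{castin}, and time enters the network only through the mask. They assume that contexts are Lipschitz in time and have an atom at time zero. Their embedding dimension is fixed and their depth is not bounded.

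If the width may grow, one attention layer is enough in the unmasked case, since the features of~\cite[Proposition~1]{fdp} can be computed in parallel. The same authors have since shown that one masked layer is enough on sequences with a common modulus of continuity, provided that the position $i/n$ is appended to each token~\cite{fdp26}. They also show that $i/n$ cannot be recovered if it is not supplied in the hidden state. These two papers are the closest to ours. Neither determines the closure of the architecture without positions, or the depth needed to reach it.

\paragraph{Positions from the causal mask.}
Language models trained without positional encoding still learn positions~\cite{haviv}. Irie~\cite{irie} reviews why several masked layers are sensitive to order while one is not. Kazemnejad et al.~\cite{kazemnejad} observed that uniform attention to a distinguished start token computes $1/i$ at position $i$. This signal tends to zero with the length, so a fixed network cannot exploit it uniformly. Our upper bound adapts their idea: the network builds for itself a start marker that has positive mass.

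\paragraph{Lower bounds on depth.}
Chen, Peng and Wu~\cite{cpw} prove depth--width trade-offs for masked transformers through communication complexity. Yang, Cadilhac and Chiang~\cite{ycc} prove a strict depth hierarchy for language recognition by fixed-precision transformers. Our lower bound concerns uniform approximation on regular contexts. It limits neither width nor precision, and one pair of inputs defeats all networks at once. Continuous-time models of causal attention are also used in~\cite{chowdhury,dgr}, to study positional bias.

\subsection{Our contributions}

Throughout, the width is unrestricted and there is no positional encoding. Theorem~\ref{thm:four} identifies the uniform closure of masked transformers and shows that four layers reach it. It needs only one of the two hypotheses that~\cite{fdp} places on contexts, and either one will do. Theorem~\ref{thm:lower} shows that four cannot be lowered, even if both hypotheses hold. For scalar tokens, the results are as follows.
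\begin{center}
\begin{tabular}{lc}
\hline
Family of contexts & Least depth that reaches the closure\\
\hline
$C$-Lipschitz in time, or mass $\ge\sigma$ at time $0$, or both & $4$\\
Binary sequences of all lengths that track a $C$-Lipschitz bias & $4$\\
$C$-Lipschitz sequences of all lengths & $3$\\
\hline
\end{tabular}
\end{center}
Each of the four layers has a role. The first computes the law of the tokens seen so far. The second tests whether this law has started to move, and so marks an initial part of the context, of some mass $a>0$. The third averages the mark, which gives the clock $a/t$. The fourth reads the tokens together with their clock. The lower bound says that no other strategy is shorter.

\subsection{Notation}

Let $\Omega\subset\RR^d$ be compact and $\OmegaT\eqdef\Omega\times[0,1]$. For a compact metric space $X$, the set $\Pp(X)$ of probability measures carries the weak$^*$ topology, for which it is compact and metrized by the Wasserstein distances $W_p$. Push-forwards are written $f_\sharp\mu$.

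A \emph{context} is a measure $\mu\in\Pp(\OmegaT)$. Its time marginal is $\bar\mu$, its slices are $\mu(\cdot|t)$, and $F_\mu(t)\eqdef\bar\mu([0,t])$. A sequence $(x_1,\dots,x_n)$ is identified with $\frac1n\sum_i\delta_{(x_i,i/n)}$. For $C>0$ and $\sigma\in(0,1)$ we use the following families.
\begin{itemize}
\item $\Lip_C$ consists of the contexts that have a disintegration with $W_2(\mu(\cdot|s),\mu(\cdot|t))\le C|s-t|$ for all $s,t\in[0,1]$.
\item $\Atom^\sigma$ consists of the contexts with $\bar\mu(\{0\})\ge\sigma$. The family of~\cite{fdp} is $\Lip_C^\sigma\eqdef\Lip_C\cap\Atom^\sigma$.
\item $\Seq_\omega$ consists of the sequences, of all lengths $n$, with $|x_i-x_j|\le\omega(|i-j|/n)$. Here $\omega$ is continuous and nondecreasing, with $\omega(0)=0$. Such families are used in~\cite{fdp26}.
\item $\Bit_C$, for $\Omega=[-1,1]$, consists of the sequences in $\{-1,1\}^n$, of all lengths $n$, for which some $C$-Lipschitz $p:[0,1]\to[-1,1]$ satisfies $|\sum_{j\le i}x_j-n\int_0^{i/n}p|\le1$ for all $i\le n$.
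\end{itemize}

\section{Masked in-context mappings on ranked contexts}
\label{sec:setting}

\subsection{Masked transformers}

A masked transformer of \emph{depth} $L$ computes hidden states $h_0(x,t)\eqdef\Phi_0(x)$ and, for $1\le\ell\le L$,
\begin{equation}\label{eq:transformer}
h_\ell(x,t)\eqdef\Phi_\ell\Bigg(h_{\ell-1}(x,t)+\sum_{r=1}^{H_\ell}W^r_\ell\,
\frac{\int_{s\le t}e^{\dotp{Q^r_\ell h_{\ell-1}(x,t)}{K^r_\ell h_{\ell-1}(y,s)}}\,V^r_\ell h_{\ell-1}(y,s)\dd\mu(y,s)}
{\int_{s\le t}e^{\dotp{Q^r_\ell h_{\ell-1}(x,t)}{K^r_\ell h_{\ell-1}(y,s)}}\dd\mu(y,s)}\Bigg).
\end{equation}
Its output is $T(\mu,x,t)\eqdef h_L(x,t)$. This is defined when $F_\mu(t)>0$, hence for $\bar\mu$-almost every $t$. It is the architecture of~\cite[Section~2.3]{fdp}, preceded by a tokenwise embedding $\Phi_0$. On a sequence it is the usual causal transformer.

All dimensions and matrices are arbitrary, and the $\Phi_\ell$ may be any continuous maps. Our constructions need much less. We call $T$ an \emph{averaging transformer} if the $\Phi_\ell$ are ReLU MLPs and each layer has a single head, with $Q=K=0$.

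\subsection{Two invariances}

\paragraph{Only the order of the times matters.}
The \emph{ranked form} $\hat\mu$ of $\mu$ is its push-forward by $(y,t)\mapsto(y,F_\mu(t))$. For each $t$, the sets $\{s:s\le t\}$ and $\{s:F_\mu(s)\le F_\mu(t)\}$ differ by a $\bar\mu$-null set. It follows that $F_{\hat\mu}(F_\mu(t))=F_\mu(t)$ and, by induction on the layers, that $T(\mu,x,t)=T(\hat\mu,x,F_\mu(t))$. We may therefore work in the space of ranked contexts
\[
\Rr\eqdef\{\mu\in\Pp(\OmegaT): F_\mu(t)=t\text{ for }\bar\mu\text{-almost every }t\},
\]
with the weak$^*$ topology. It contains all sequences and all contexts with Lebesgue time marginal. A family such as $\Lip_C$ is identified with the set of its ranked forms, and closures are taken in $\Rr$.

For $\mu\in\Rr$, let $E_\mu\eqdef\{t\in(0,1]:F_\mu(t)=t\}$. For $t\in E_\mu$, the \emph{prefix} $S_t\mu\in\Rr$ is obtained by restricting $\mu$ to $\Omega\times[0,t]$ and dividing both time and mass by $t$. Then $S_sS_t\mu=S_{st}\mu$ and $T(\mu,x,t)=T(S_t\mu,x,1)$. The families listed above are stable under taking prefixes. So nothing is lost by studying only $T(\mu,x)\eqdef T(\mu,x,1)$.

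\begin{lemma}\label{lem:ranked}
\begin{itemize}
\item[(i)] If $\mu\in\Rr$, then $F_\mu(t)\le t$ for all $t$, and $E_\mu=\supp\bar\mu\setminus\{0\}$.
\item[(ii)] $\Rr$ is compact. If $\mu^n\to\mu$ in $\Rr$, then every $t\in E_\mu$ is a limit of points $t_n\in E_{\mu^n}$.
\item[(iii)] The set $\Dd\eqdef\{(\mu,t):t\in E_\mu\}$ is closed in $\Rr\times(0,1]$, and $(\mu,t)\mapsto S_t\mu$ is continuous on it.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:ranked}.

\paragraph{A stationary start carries no timing.}
A masked transformer cannot distinguish $(x)$ from $(x,x,x)$. The general form of this fact uses the following relation.

\begin{definition}\label{def:sim}
For $\mu,\mu'\in\Rr$, we write $\mu\sim\mu'$ if there are $a\in[0,1]$ and $\nu\in\Pp(\Omega)$ such that $\mu=\mu'$ on $\Omega\times(a,1]$, while $\mu=\nu\otimes\bar\mu$ and $\mu'=\nu\otimes\bar\mu'$ on $\Omega\times[0,a]$.
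\end{definition}

Two different sequences are related only if both are repetitions of the same token.

\subsection{What $L$ layers can see}

Let $\Zz_0$ be a point and $\Zz_{k+1}\eqdef\Pp(\Omega\times\Zz_k)$. These spaces are compact and metrizable. The \emph{state of order $k$} of $\mu\in\Rr$ is the element $Z_k(\mu)\in\Zz_k$ defined recursively by
\[
Z_{k+1}(\mu)\eqdef\big[(y,t)\mapsto(y,Z_k^\mu(t))\big]_\sharp\,\mu,
\qquad\text{where}\quad Z_k^\mu(t)\eqdef Z_k(S_t\mu).
\]
Thus $Z_1^\mu(t)$ is the law of the tokens up to time $t$, which we call the \emph{running law}. Applying the definition to a prefix gives
\begin{equation}\label{eq:update}
t\,Z_{k+1}^\mu(t)=\int_{\Omega\times(0,t]}\delta_{(y,Z_k^\mu(s))}\dd\mu(y,s),\qquad t\in E_\mu.
\end{equation}
The states are a causal version of the iterated degree measures of graphons~\cite{grebik}. Proposition~\ref{prop:states} below is the counterpart of the link between those measures and graph neural networks~\cite{boker}.

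\begin{lemma}\label{lem:states}
Each $Z_k$ is continuous on $\Rr$, and $Z_k=\pi_k\circ Z_{k+1}$ for a continuous map $\pi_k$. If $\mu\sim\mu'$, then $Z_k(\mu)=Z_k(\mu')$ for all $k$.
\end{lemma}

\begin{proposition}\label{prop:states}
Every masked transformer of depth $L$ has the form $T(\mu,x)=\varphi(x,Z_L(\mu))$, with $\varphi$ continuous on $\Omega\times\Zz_L$. Conversely, every map of this form is a uniform limit on $\Rr\times\Omega$ of averaging transformers of depth $L$.
\end{proposition}

Both are proved in Appendix~\ref{app:states}. They turn the question of depth into a question about the order at which the states stop gaining information.

\section{Universality with four layers}
\label{sec:upper}

\subsection{Statement of the result and discussion}

For $\mu\in\Rr$, we measure the spread of the tokens and of the running laws by
\[
D_0(\mu)\eqdef\diam\supp Z_1(\mu),\qquad
D_1(\mu)\eqdef\sup_{s,t\in E_\mu}W_1\big(Z_1^\mu(s),Z_1^\mu(t)\big).
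\]
Note that $D_1\le D_0$.

\begin{definition}
A context $\mu\in\Rr$ has an \emph{initial law} if $\inf_{t\in E_\mu}D_1(S_t\mu)=0$. It has an \emph{initial token} if $\inf_{t\in E_\mu}D_0(S_t\mu)=0$.
\end{definition}

In other words, $\mu$ has an initial law if $E_\mu$ has a least element, or if the running law converges as $t\downarrow0$. Nothing is required at later times.

\begin{lemma}\label{lem:families}
Every context in the closure of $\Lip_C$, of $\Atom^\sigma$ or of $\Bit_C$ has an initial law. Every context in the closure of $\Seq_\omega$ has an initial token.
\end{lemma}

The proof is in Appendix~\ref{app:families}.

\begin{theorem}\label{thm:four}
Let $\Kk\subset\Rr$ be such that every context in its closure $\overline\Kk$ has an initial law. For a map $\Lambda:\Kk\times\Omega\to\RR^{d'}$, the following are equivalent.
\begin{itemize}
\item[(a)] $\Lambda$ is a uniform limit of masked transformers, of arbitrary and possibly growing depths.
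\item[(b)] $\Lambda$ has a continuous extension to $\overline\Kk\times\Omega$, and this extension satisfies $\Lambda(\mu,\cdot)=\Lambda(\mu',\cdot)$ whenever $\mu\sim\mu'$.
\item[(c)] $\Lambda$ is a uniform limit of averaging transformers of depth four.
\end{itemize}
If every context in $\overline\Kk$ has an initial token, then four can be replaced by three.
\end{theorem}

The depth is independent of the precision, the target, the dimension and the number of tokens. In exchange, the embedding dimension grows with the precision, whereas it is fixed in~\cite{fdp}. As a special case, three layers approximate every continuous function on $\Omega^n$ for each fixed $n$, with neither positions nor a start token.

\begin{remark}[Comparison of the targets with those of~\cite{fdp}]\label{rem:targets}
In~\cite[Theorem~2]{fdp}, the target $\Lambda(\mu,x,t)$ is jointly continuous in the unranked variables, and it does not change with $t$ as long as the prefix does not change. This is restrictive. If $\bar\mu$ has finite support, then $t\mapsto\Lambda(\mu,x,t)$ is continuous and takes finitely many values, so it is constant. Any $\mu\in\Lip_C^\sigma$ is a limit of such contexts with the same slices. Hence $\Lambda$ is a function of $x$ and of the first slice $\mu(\cdot|0)$ alone.

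These targets satisfy (b), by Lemma~\ref{lem:ranked}. Condition (b) also admits targets that react to later tokens, such as the running mean. Our lower bound concerns this full class, and not the functions of the first slice.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:four}}

The main step is to reconstruct a context from its state of order four.

\begin{proposition}\label{prop:identify}
Let $\mu,\mu'\in\Rr$. If $\mu$ has an initial law and $Z_4(\mu)=Z_4(\mu')$, then $\mu\sim\mu'$. If $\mu$ has an initial token and $Z_3(\mu)=Z_3(\mu')$, then $\mu\sim\mu'$.
\end{proposition}

\begin{proof}
Put $j=1$ in the first case and $j=0$ in the second, so that $Z_{j+3}(\mu)=Z_{j+3}(\mu')$.

\emph{Step 1: a marker of order $j+1$.}
The diameter of the support of a measure is a lower semicontinuous function of the measure. So $D_0$ is a Borel function of $Z_1$. By Lemma~\ref{lem:ranked}, the support of the second marginal of $Z_2(\mu)$ is the closure of $\{Z_1^\mu(t):t\in E_\mu\}$. So $D_1$ is a Borel function of $Z_2$. For $\theta>0$, set
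\[
I_\theta(\mu)\eqdef\{t\in E_\mu:D_j(S_t\mu)\le\theta\},\qquad a_\theta(\mu)\eqdef\bar\mu(I_\theta(\mu)).
\]
The function $t\mapsto D_j(S_t\mu)$ is nondecreasing, so $I_\theta(\mu)$ is an initial segment of $E_\mu$. It is nonempty by hypothesis. Since $F_\mu(t)=t$ on $E_\mu$, we get $a_\theta(\mu)=\sup I_\theta(\mu)>0$.

\emph{Step 2: a clock of order $j+2$.}
For any ranked context, $a_\theta$ is the mass that its state $Z_{j+2}$ gives to a fixed Borel set. So $a_\theta$ is a Borel function of $Z_{j+2}$. In particular $a_\theta(\mu')=a_\theta(\mu)>0$, and we write $a_\theta$ for this number.

Let $t\in E_\mu$. The initial segments $I_\theta(\mu)$ and $E_\mu\cap(0,t]$ are nested, with masses $a_\theta$ and $t$. Therefore
\[
a_\theta(S_t\mu)=\frac{\min(a_\theta,t)}{t},\qquad\text{that is,}\qquad
\frac{a_\theta}{a_\theta(S_t\mu)}=\max(t,a_\theta).
\]
The same identity holds for $\mu'$. Thus $\max(t,a_\theta)$ is obtained from $Z_{j+2}^\mu(t)$, and from $Z_{j+2}^{\mu'}(t)$, by one and the same Borel function.

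\emph{Step 3: reading the context at order $j+3$.}
Apply this function to the second coordinate of $Z_{j+3}(\mu)=Z_{j+3}(\mu')$. We find that $\mu$ and $\mu'$ have the same push-forward by $(y,t)\mapsto(y,\max(t,a_\theta))$. Hence they agree on $\Omega\times(a_\theta,1]$. Letting $\theta\downarrow0$, they agree on $\Omega\times(a,1]$, where $a\eqdef\inf_\theta a_\theta$. In particular $F_\mu(a)=F_{\mu'}(a)$. If this number is zero, then $\mu=\mu'$. Assume that it is positive.

\emph{Step 4: the remaining part is stationary.}
The set $I_\theta(\mu)$ lies in $(0,a_\theta]$ and has mass $a_\theta\ge F_\mu(a_\theta)$. So it contains $\bar\mu$-almost every $t\le a$. Therefore the set $I\eqdef\{t\in E_\mu:t\le a,\ D_j(S_t\mu)=0\}$ has full measure in $[0,a]$. On $I$ we have $D_1(S_t\mu)=0$, so the running law takes a single value $\nu$ there. For a Borel set $B\subset\Omega$ and $s\le a$,
\[
\mu(B\times[0,s])=\sup_{t\in I,\,t\le s}\mu(B\times[0,t])=\nu(B)\sup_{t\in I,\,t\le s}F_\mu(t)=\nu(B)F_\mu(s),
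\]
with $\sup\emptyset=0$. Hence $\mu=\nu\otimes\bar\mu$ on $\Omega\times[0,a]$. In the same way $\mu'=\nu'\otimes\bar\mu'$ there. Finally, $Z_1(\mu)=Z_1(\mu')$ gives $\nu=\nu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Clearly (c) implies (a).

By Lemma~\ref{lem:states} and Proposition~\ref{prop:states}, every masked transformer is continuous on $\Rr\times\Omega$ and respects $\sim$. A sequence of them that converges uniformly on $\Kk\times\Omega$ is uniformly Cauchy on $\overline\Kk\times\Omega$. So (a) implies (b).

Assume (b). Let $L=4$, or $L=3$ in the case of initial tokens. The map $(\mu,x)\mapsto(x,Z_L(\mu))$ is continuous on the compact set $\overline\Kk\times\Omega$, so it is a quotient map onto its compact image. By Proposition~\ref{prop:identify}, $\Lambda$ is constant on its fibers. Hence $\Lambda(\mu,x)=\varphi(x,Z_L(\mu))$ with $\varphi$ continuous on the image. Extend $\varphi$ to $\Omega\times\Zz_L$ by Tietze's theorem, and apply Proposition~\ref{prop:states}.
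\end{proof}

\section{Non-universality with three layers}
\label{sec:lower}

\subsection{Weighted averages and main result}

In this section $\Omega=[-1,1]$. An affine change of variables transfers the examples to any token domain that contains a segment. The \emph{depth of $\Lambda$ on $\Kk$} is the least $L$ such that $\Lambda$ is a uniform limit on $\Kk\times\Omega$ of masked transformers of depth $L$.

Our targets are averages of the tokens with a continuous positional weight $w:[0,1]\to\RR$. For $\mu\in\Rr$, let $M_\mu$ be equal to $\int_{\Omega\times[0,t]}y\dd\mu$ at each $t\in E_\mu\cup\{0\}$, and affine on the complementary intervals. This function is $1$-Lipschitz. We set
\[
\Lambda_w(\mu)\eqdef\int_0^1w(t)\,M_\mu'(t)\dd t,
\]
which does not depend on the query $x$. For a sequence, $\Lambda_w=\sum_ix_i\int_{(i-1)/n}^{i/n}w$. For a context with Lebesgue time marginal, $\Lambda_w=\int w(t)\,y\dd\mu(y,t)$.

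\begin{lemma}\label{lem:average}
$\Lambda_w$ is continuous on $\Rr$, and $\mu\sim\mu'$ implies $\Lambda_w(\mu)=\Lambda_w(\mu')$.
\end{lemma}

The proof is in Appendix~\ref{app:average}. Let
\[
\Ee\eqdef\operatorname{span}\{1,\ \log t,\ (\log t)^2,\ 1/t,\ (\log t)/t\}.
\]
Let $T^\star$ be the transformer of depth four and embedding dimension one, with $\Phi_\ell=\mathrm{Id}$ and with one head per layer, given by $Q=K=0$ and $W=V=1$.

\begin{theorem}\label{thm:lower}
Let $\Omega=[-1,1]$, $C>0$, $\sigma\in(0,1)$, and let $w:[0,1]\to\RR$ be continuous.
\begin{itemize}
\item[(i)] If $w$ is not constant, then $\Lambda_w$ has depth exactly four on $\Lip_C$ and on $\Bit_C$. It has depth exactly three on $\Seq_\omega$ for $\omega(r)=Cr$.
\item[(ii)] If $w$ does not coincide on $(\sigma,1)$ with an element of $\Ee$, for instance if $w(t)=t$, then $\Lambda_w$ has depth exactly four on $\Lip_C^\sigma$ and on $\Atom^\sigma$.
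\item[(iii)] $T^\star$ has depth exactly four on $\Lip_C^\sigma$.
\end{itemize}
\end{theorem}

The unweighted mean has depth one. So on $\Lip_C$ the second and third layers bring no new continuous weight within reach, and the fourth brings all of them. Part (iii) says that no width makes up for the fourth layer of a scalar network without MLPs.

\subsection{Proof of Theorem~\ref{thm:lower}}

Given a continuous signal $p:[0,1]\to[-1,1]$ and a law $\nu\in\Pp(\Omega)$ with mean zero, define two ranked contexts,
\[
\Path[p]\eqdef\delta_{p(t)}(\mathrm{d}y)\dd t,\qquad
\Mix_\nu[p]\eqdef(1+p(t)y)\,\nu(\mathrm{d}y)\dd t.
\]
The theorem follows from the next proposition.

\begin{proposition}\label{prop:pair}
Let $C>0$ and $\sigma\in[0,1)$. Let $w$ be continuous on $(\sigma,1)$, and not equal there to an element of $\Ee$. Then there are smooth $C$-Lipschitz signals $p^\pm:[0,1]\to[-\frac12,\frac12]$, with zero integral and compact support in $(\sigma,1)$, such that $\int w\,p^+\ne\int w\,p^-$ and
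\[
Z_2(\Path[p^+])=Z_2(\Path[p^-]),\qquad Z_3(\Mix_\nu[p^+])=Z_3(\Mix_\nu[p^-])
\]
for every $\nu\in\Pp(\Omega)$ with mean zero.
\end{proposition}

The construction rests on a scale invariance. A piece of context that is entered in a given state contributes to the next state in proportion to its starting time, and that time has no other effect.

\begin{lemma}\label{lem:scale}
Let $\mu,\mu'\in\Rr$, $s\in E_\mu$, $s'\in E_{\mu'}$, and let $r>1$ satisfy $sr,s'r\le1$. Restrict $\mu$ to the times $(s,sr]$ and divide time and mass by $s$. Do the same for $\mu'$ and $s'$. Assume that this gives the same measure $\lambda$ on $\Omega\times(1,r]$, and that $Z_k^\mu(s)=Z_k^{\mu'}(s')$.

Then $Z_k^\mu(su)=Z_k^{\mu'}(s'u)$ for all $u\in[1,r]$ with $su\in E_\mu$. Moreover, the two time intervals contribute $s\zeta$ and $s'\zeta$ to the integral in~\eqref{eq:update}, for one and the same measure $\zeta$.
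\end{lemma}

\begin{proof}
Both $su\in E_\mu$ and $s'u\in E_{\mu'}$ mean that $1+\lambda(\Omega\times(1,u])=u$. We argue by induction on $k$, the case $k=0$ being trivial. For $k\ge1$, the hypothesis at order $k$ implies the one at order $k-1$, by Lemma~\ref{lem:states}. By~\eqref{eq:update},
\[
u\,Z_k^\mu(su)=Z_k^\mu(s)+\int_{\Omega\times(1,u]}\delta_{(y,Z_{k-1}^\mu(sv))}\dd\lambda(y,v).
\]
By induction, the right-hand side is unchanged if $(\mu,s)$ is replaced by $(\mu',s')$. For the last claim, take $\zeta=\int\delta_{(y,Z_k^\mu(sv))}\dd\lambda(y,v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
\emph{Step 1: two sets of times.}
We use Prouhet's signs $(\epsilon_0,\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,-1,1)$, see~\cite{allouche}. They satisfy
\[
\sum_i\epsilon_i=\sum_ii\,\epsilon_i=0,\qquad\sum_ii^2\epsilon_i=4.
\]
Take $h\in(0,\frac12]$ and $\eta\eqdef h/10$. Take $\tau$ in the open interval $U_h$ defined by $\tau>\sigma$ and $\tau(1+3h)(1+4\eta)<1$. For $0\le i,j\le3$, put
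\[
t_i\eqdef\tau(1+ih),\qquad u_j\eqdef1+j\eta,\qquad A^\pm\eqdef\{t_iu_j:\epsilon_i\epsilon_j=\pm1\}.
\]
The four \emph{windows} $J_i\eqdef[t_i,t_i(1+4\eta)]$ lie in $(\sigma,1)$. They are disjoint, because $4\eta(1+2h)<h$. In $J_i$, one of the sets $A^\pm$ has the pattern $t_i\{u_0,u_3\}$ and the other has the pattern $t_i\{u_1,u_2\}$. Both patterns have sum $t_i(2+3\eta)$.

The \emph{gaps} are the interval $(\sigma,t_0)$ and the three open intervals between consecutive windows. We choose a finite set $A^0$ in the gaps, and $\kappa>0$, such that for both signs
\begin{equation}\label{eq:reset}
\sum_{a\in A^0\cup A^\pm,\ a<t_i}a=\kappa\,t_i,\qquad i=0,1,2,3.
\end{equation}
For this, the points in the first gap must sum to $\kappa t_0$, and those in the gap after $J_i$ to $\kappa\tau h-t_i(2+3\eta)$. This can be arranged when $\kappa$ is large. Indeed, every number in $(N\alpha,N\beta)$ is a sum of $N$ distinct points of a gap $(\alpha,\beta)$, and the intervals $(N\alpha,N\beta)$ cover a half-line.

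\emph{Step 2: the signals.}
Choose $\delta>0$ so small that the \emph{bumps} $[a,a(1+\delta)]$, for $a\in A^0\cup A^+\cup A^-$, are disjoint, and that each lies in the window or gap containing $a$. Require also $\tau(1+\delta)\in U_h$. Let $b$ be smooth, with compact support in $(1,1+\delta)$ and $\int b=0$. Define
\[
p^\pm(t)\eqdef\sum_{a\in A^0\cup A^\pm}b(t/a).
\]
After multiplying $b$ by a small positive constant, these signals are $C$-Lipschitz and bounded by $\frac12$.

We treat the two kinds of context together. For paths, let $\mu^\pm=\Path[p^\pm]$, $k=0$ and $\nu=\delta_0$. For mixtures, let $\mu^\pm=\Mix_\nu[p^\pm]$ and $k=1$. We show that $Z_{k+2}(\mu^+)=Z_{k+2}(\mu^-)$ for every choice of $h$, $\tau$ and $b$.

\emph{Step 3: the state of order $k+1$ records one number.}
Fix a sign. Call $t\in(0,1]$ \emph{quiet} if it is not interior to a bump of $A^0\cup A^\pm$. At a quiet time the slice is $\nu$, and the state of order $k$ has a fixed value $z$. This is trivial for $k=0$. For $k=1$ it holds with $z=\nu$, because $\int_0^tp^\pm=0$.

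Every bump is therefore entered in the state $z$. By Lemma~\ref{lem:scale}, the bump starting at $a$ contributes $a\zeta$ to~\eqref{eq:update}, where $\zeta$ depends neither on $a$ nor on the sign. Let $\rho$ be the product of $\nu$ with the Dirac mass at $z$. A quiet interval contributes its length times $\rho$. So at every quiet time,
\begin{equation}\label{eq:counter}
Z_{k+1}^{\mu^\pm}(t)=\rho+\Bigg(\frac1t\sum_{a\in A^0\cup A^\pm,\ a<t}a\Bigg)\,(\zeta-\delta\cdot\rho).
\end{equation}

\emph{Step 4: cancellation at order $k+2$.}
By~\eqref{eq:update},
\[
Z_{k+2}(\mu^\pm)=\int\delta_{(y,\,Z_{k+1}^{\mu^\pm}(t))}\dd\mu^\pm(y,t).
\]
Outside the windows, $\mu^+$ and $\mu^-$ coincide. Their states of order $k+1$ coincide there as well. At quiet times this follows from~\eqref{eq:counter}, since the two patterns have the same sum. During the bumps of $A^0$ it then follows from Lemma~\ref{lem:scale}. So the times outside the windows contribute equally to the two integrals.

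The times $t_i$ are quiet. By~\eqref{eq:reset} and~\eqref{eq:counter}, all four windows are entered in the same state of order $k+1$, for both signs. By Lemma~\ref{lem:scale}, the window $J_i$ contributes $t_i\zeta_{03}$ or $t_i\zeta_{12}$ according to its pattern, where $\zeta_{03}$ and $\zeta_{12}$ are two fixed measures. The set $A^+$ has the pattern $t_i\{u_0,u_3\}$ exactly when $\epsilon_i=1$. Therefore
\[
Z_{k+2}(\mu^+)-Z_{k+2}(\mu^-)=\Big(\sum_i\epsilon_it_i\Big)(\zeta_{03}-\zeta_{12})=0.
\]

\emph{Step 5: the weight separates some pair.}
Define $(\Delta_hf)(\tau)\eqdef\sum_i\epsilon_i(1+ih)f(\tau(1+ih))$. The function $G_h\eqdef\Delta_h\Delta_\eta w$ is continuous on $U_h$. A change of variables in each bump gives
\begin{equation}\label{eq:gap}
\int w\,(p^+-p^-)=\tau\int G_h(\tau u)\,b(u)\dd u.
\end{equation}
Suppose that this vanishes for all choices of $h$, $\tau$ and $b$. Since $b$ is an arbitrary test function with zero integral, $G_h$ is constant on a right neighborhood of each $\tau\in U_h$. Being continuous, it is constant on $U_h$.

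Write $\partial\eqdef\tau\frac{\mathrm{d}}{\mathrm{d}\tau}$. For smooth $f$, Taylor's formula for $r\mapsto rf(\tau r)$ shows that $\Delta_hf/(2h^2)\to\partial(\partial+1)f$ as $h\to0$, locally uniformly with all derivatives. In the variable $\log\tau$, the operator $\Delta_h$ is a convolution with a measure whose support shrinks to a point. By duality,
\[
\frac{G_h}{4h^2\eta^2}\longrightarrow\partial^2(\partial+1)^2w
\]
in the sense of distributions on $(\sigma,1)$. The intervals $U_h$ exhaust $(\sigma,1)$, so $\partial^3(\partial+1)^2w=0$ there. In the variable $\log\tau$ this is a linear equation with constant coefficients, and its solution space is $\Ee$. This contradicts the hypothesis on $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Theorem~\ref{thm:four} and Lemmas~\ref{lem:families} and~\ref{lem:average}.

For the lower bounds, suppose that a continuous map has depth at most $L$ on $\Kk$. By continuity, the approximation extends to $\overline\Kk$. By Proposition~\ref{prop:states}, the map then takes equal values at any two contexts of $\overline\Kk$ with the same $Z_L$. We have
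\[
\Lambda_w(\Path[p])=\int w\,p,\qquad\Lambda_w(\Mix_\nu[p])=c_\nu\int w\,p,\qquad c_\nu\eqdef\int y^2\dd\nu.
\]
So it remains to place the pairs of Proposition~\ref{prop:pair} in the closures of the families.

(i) The only elements of $\Ee$ that are bounded near $0$ are the constants. Hence Proposition~\ref{prop:pair} applies with $\sigma=0$.

For $\Lip_C$, let $\nu$ be uniform on $[-1,1]$, and let $p=p^\pm$. The slices of $\Mix_\nu[p]$ have density at least $\frac14$. The distribution functions of the slices at $s$ and $t$ differ by at most $|p(s)-p(t)|/4$. So their quantile functions differ by at most $|p(s)-p(t)|$, which bounds their $W_2$ distance. Thus $\Mix_\nu[p^\pm]\in\Lip_C$.

For $\Bit_C$, let $\nu=\frac12(\delta_{-1}+\delta_1)$. Choose $x_i\in\{-1,1\}$ successively, with the sign of $n\int_0^{i/n}p-\sum_{j<i}x_j$. By induction this quantity has modulus at most $2$, and subtracting $x_i$ leaves at most $1$. So the sequence lies in $\Bit_C$. Summation by parts shows that it converges to $\Mix_\nu[p]$ as $n\to\infty$.

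For $\Seq_\omega$, the samples $x_i=p^\pm(i/n)$ converge to $\Path[p^\pm]$.

(ii) Apply Proposition~\ref{prop:pair} with the given $\sigma$, and let $\nu$ be uniform. In $\Mix_\nu[p^\pm]$, move all the mass of the times $[0,\sigma]$ to time $0$. The slices on $[0,\sigma]$ all equal $\nu$, so the new context belongs to $\Lip_C^\sigma\subset\Atom^\sigma$. Its ranked form is related by $\sim$ to $\Mix_\nu[p^\pm]$. By Lemmas~\ref{lem:states} and~\ref{lem:average}, neither the states nor $\Lambda_w$ have changed.

(iii) Let $(Af)(t)\eqdef\frac1t\int_0^tf$. By induction, on $\Mix_\nu[p]$ the hidden states of $T^\star$ are $h_\ell(x,t)=x+c_\nu\big[(\mathrm{Id}+A)^\ell p-p\big](t)$. Fubini's theorem gives the classical formula $(A^mp)(1)=\int_0^1\frac{(-\log t)^{m-1}}{(m-1)!}p(t)\dd t$. Hence $T^\star(\Mix_\nu[p],x)=x+c_\nu\int w^\star p$, where $w^\star$ is a polynomial of degree three in $\log t$. This weight is not in $\Ee$. Apply Proposition~\ref{prop:pair} to $w^\star$ and conclude as in (ii), since $T^\star$ respects $\sim$.
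\end{proof}

\begin{remark}[An exact example with finitely many tokens]
When several tokens may share a time, as in block-causal attention, no limit is needed. Take $h$, $\tau$, $\kappa$, $\delta$ and $A^0$ rational, and $\nu=\frac12(\delta_{-1}+\delta_1)$. Let $b$ be $1$ on the first half of $(1,1+\delta]$ and $-1$ on the second half. Cut $[0,1]$ at the endpoints of the windows and at the endpoints and midpoints of the bumps of $p^\pm$. In $\Mix_\nu[p^\pm]$, move the mass of each piece to its right endpoint.

This gives two ranked contexts of $\Atom^\sigma$ with rational masses, hence two collections of finitely many binary tokens. Steps 3 and 4 apply with $t$ ranging over the cut points, so every three-layer transformer returns the same output on both. For $w(t)=t$ we have $G_h(\tau)=16h^2\eta^2\tau$, so~\eqref{eq:gap} shows that $\Lambda_w$ separates them.
\end{remark}

\begin{remark}[Start tokens and random contexts]
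The lower bounds for sequences use only convergence in $\Rr$. So they persist if a distinguished start token is prepended, or if the query is appended as the last token. They also apply to random inputs. Independent tokens $x_i\in\{-1,1\}$ with means $p^\pm(i/n)$ converge in probability to $\Mix_\nu[p^\pm]$, for $\nu=\frac12(\delta_{-1}+\delta_1)$. For a fixed query, the output of any fixed three-layer transformer therefore has the same limit under the two sources.
\end{remark}

\section*{Conclusion and Discussion}

Without positional encoding and at unrestricted width, masked transformers reach their full expressivity on $C$-Lipschitz contexts at depth four, and not before. On $C$-Lipschitz sequences of all lengths they reach it at depth three, whereas one layer is enough when positions are supplied~\cite{fdp26}.

The results are qualitative. We give no bound on the width of the four-layer networks, and the error that our pairs force for a given average $\Lambda_w$ is positive but small. Theorem~\ref{thm:four} does not cover the family of all sequences of all lengths, whose closure contains contexts with no initial law. Finally, our two-layer obstruction for ordinary sequences appears only as the length tends to infinity. We do not know whether two layers distinguish all sequences of each fixed length.

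\appendix
\section*{Appendix}

\section{Proofs in Section~\ref{sec:setting}}

\subsection{Proof of Lemma~\ref{lem:ranked}}
\label{app:ranked}

We use three consequences of the portmanteau theorem. Let $\mu^n\to\mu$ in $\Pp(\OmegaT)$. First, every point of the support of $\mu$, or of $\bar\mu$, is a limit of points in the corresponding supports for $\mu^n$. Second, $F_\mu(t)\le\liminf_n\bar\mu^n([0,t+\delta))$ for all $\delta>0$. Third,
\begin{equation}\label{eq:usc}
t_n\to t\quad\Longrightarrow\quad\limsup_nF_{\mu^n}(t_n)\le\inf_{\delta>0}\bar\mu([0,t+\delta])=F_\mu(t).
\end{equation}

(i) The set $G\eqdef\{t:F_\mu(t)=t\}$ has full measure. So $F_\mu(t)=\sup\{F_\mu(s):s\in G,\ s\le t\}\le t$. By~\eqref{eq:usc} with $\mu^n=\mu$, the set $G$ is closed, and so it contains $\supp\bar\mu$. If $t>0$ is outside the support, then $F_\mu(t)=F_\mu(t-\delta)<t$ for small $\delta>0$.

(ii) Let $\mu^n\in\Rr$ converge to $\mu$. The second fact and (i) give $F_\mu(t)\le t$ for all $t$. A point $t\in\supp\bar\mu$ is a limit of points $t_n\in\supp\bar\mu^n$, which satisfy $F_{\mu^n}(t_n)=t_n$. So~\eqref{eq:usc} gives $F_\mu(t)\ge t$. Hence $\mu\in\Rr$, and both claims follow.

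(iii) The set $\Dd$ is closed by~\eqref{eq:usc} and (i). Let $(\mu^n,t_n)\to(\mu,t)$ in $\Dd$. Any limit point of the restrictions of $\mu^n$ to $\Omega\times[0,t_n]$ is at most $\mu$, is supported in $\Omega\times[0,t]$, and has mass $t=F_\mu(t)$. So it is the restriction of $\mu$ to $\Omega\times[0,t]$. Since $t_n\to t>0$, the convergence is preserved by the rescaling. \qed

\subsection{Proofs of Lemma~\ref{lem:states} and Proposition~\ref{prop:states}}
\label{app:states}

\begin{proof}[Proof of Lemma~\ref{lem:states}]
Assume that $Z_k$ is continuous, and let $g$ be continuous on $\Omega\times\Zz_k$. By Lemma~\ref{lem:ranked}, the function $(\mu,t,y)\mapsto g(y,Z_k^\mu(t))$ is bounded and continuous on the closed subset $\Dd\times\Omega$ of $\Rr\times(0,1]\times\Omega$. Let $\tilde g$ be a bounded continuous extension. Then $\int g\dd Z_{k+1}(\mu)=\int\tilde g(\mu,t,y)\dd\mu(y,t)$.

Insert a continuous cutoff with values in $[0,1]$ that vanishes for $t\le\delta/2$ and equals $1$ for $t\ge\delta$. The resulting integral is continuous in $\mu$. The cutoff changes it by at most $\delta\|\tilde g\|_\infty$, because $F_\mu(\delta)\le\delta$. So $Z_{k+1}$ is continuous.

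Let $\pi_0$ be the constant map and $\pi_k\eqdef(\mathrm{Id}\times\pi_{k-1})_\sharp$. Then $Z_k=\pi_k\circ Z_{k+1}$ by induction.

For a product $\nu\otimes\bar\mu\in\Rr$, all prefixes are products with the same $\nu$. By induction its state $z_k$ depends only on $\nu$, with $z_{k+1}=\nu\otimes\delta_{z_k}$. Now let $\mu\sim\mu'$, with $a$ and $\nu$ as in Definition~\ref{def:sim}. The times $t\le a$ contribute $F_\mu(a)z_{k+1}=F_{\mu'}(a)z_{k+1}$ to both states of order $k+1$. For $t>a$, the two measures coincide and $S_t\mu\sim S_t\mu'$. Induction on $k$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:states}]
We show by induction that $h_\ell(x,t)=\varphi_\ell(x,Z_\ell^\mu(t))$ for $t\in E_\mu$, with $\varphi_\ell$ continuous and independent of $\mu$. This is clear for $\ell=0$. For $\ell\ge1$, put $\zeta=Z_\ell^\mu(t)$. The query state $h_{\ell-1}(x,t)$ equals $\varphi_{\ell-1}(x,\pi_{\ell-1}(\zeta))$. By~\eqref{eq:update}, each integral in~\eqref{eq:transformer}, divided by $t$, is the integral against $\zeta$ of a continuous function of this query state and of $(y,z)\in\Omega\times\Zz_{\ell-1}$. The denominators are positive. So $h_\ell(x,t)$ is given by a continuous function of $(x,\zeta)\in\Omega\times\Zz_\ell$.

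The converse is also proved by induction, for all output dimensions at once. For $L=0$ it is the density of ReLU MLPs in the continuous functions on a compact set~\cite{leshno}. Let $L\ge1$. By the Stone--Weierstrass theorem, $\varphi(x,\zeta)$ is a uniform limit of maps $P(x,\int g\dd\zeta)$, where $P$ is polynomial and $g:\Omega\times\Zz_{L-1}\to\RR^N$ is continuous.

By induction, an averaging transformer of depth $L-1$ approximates $(x,\ g(x,Z_{L-1}(\mu)),\ 0)\in\RR^{d+2N}$ within $\delta$ on $\Rr\times\Omega$, and hence on all prefixes. One more head, with $Q=K=0$, adds the average of the second block to the third. The third block is then within $2\delta$ of $\int g\dd Z_L(\mu)$. A final MLP approximates $P$ on a compact neighborhood of the values reached. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Proofs in Sections~\ref{sec:upper} and~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:families}}
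\label{app:families}

\emph{The family $\Atom^\sigma$.} The ranked forms are supported in $\Omega\times[\sigma,1]$, and so are their limits. Hence $E_\mu$ has a least element $t$, and $D_1(S_t\mu)=0$.

\emph{The family $\Lip_C$.} For $\mu\in\Rr$, let $\mathrm{Var}(\mu)$ be the supremum of $\sum_iW_1(Z_1^\mu(t_i),Z_1^\mu(t_{i+1}))$ over finite increasing sequences in $E_\mu$. By Lemma~\ref{lem:ranked}(ii) and (iii), this quantity is lower semicontinuous in $\mu$.

Let $\mu\in\Lip_C$, and let $q$ be the quantile function of $\bar\mu$. Then
\[
Z_1^{\hat\mu}(t)=\frac1t\int_0^t\mu(\cdot|q(u))\dd u=\int_0^1\mu(\cdot|q(tu))\dd u.
\]
This holds for positive $t$ in the range of $F_\mu$, and by continuity on all of $E_{\hat\mu}$. Since $W_1$ is jointly convex, $W_1\le W_2$, and $q$ is nondecreasing with values in $[0,1]$, each sum above is at most
\[
C\int_0^1\sum_i\big(q(t_{i+1}u)-q(t_iu)\big)\dd u\le C.
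\]
So $\mathrm{Var}\le C$ on the closure of $\Lip_C$. A running law of finite variation is Cauchy as $t\downarrow\inf E_\mu$, which gives an initial law.

\emph{The family $\Bit_C$.} A limit along bounded lengths is a finite sequence, for which $E_\mu$ has a least element. Along lengths tending to infinity, the Arzel\`a--Ascoli theorem lets us assume that the biases converge uniformly to a continuous $p$. Summation by parts gives $\frac1n\sum_if(i/n)x_i\to\int fp$ for every $f\in C^1([0,1])$. So the limit is $\Mix_\nu[p]$ with $\nu=\frac12(\delta_{-1}+\delta_1)$. Its running law converges as $t\downarrow0$.

\emph{The family $\Seq_\omega$.} The inequality $|y-y'|\le\omega(|t-t'|)$ for all $(y,t),(y',t')\in\supp\mu$ passes to weak$^*$ limits. Hence $D_0(S_t\mu)\le\omega(t-\inf E_\mu)$, whose infimum over $t\in E_\mu$ is zero. \qed

\subsection{Proof of Lemma~\ref{lem:average}}
\label{app:average}

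Let $\mu^n\to\mu$ in $\Rr$, and let $M$ be a uniform limit point of the $1$-Lipschitz functions $M_{\mu^n}$. By Lemma~\ref{lem:ranked}(ii) and (iii), $M=M_\mu$ on $E_\mu\cup\{0\}$. Since $\Dd$ is closed, a compact interval that avoids $E_\mu\cup\{0\}$ also avoids $E_{\mu^n}$ for large $n$. So $M$ is affine on each complementary interval, and $M=M_\mu$. Thus $M_{\mu^n}\to M_\mu$ uniformly. The derivatives are bounded by $1$, so they converge weak$^*$ in $L^\infty$. This gives $\Lambda_w(\mu^n)\to\Lambda_w(\mu)$.

Let $\mu\sim\mu'$, with $a$ and $\nu$ as in Definition~\ref{def:sim}. The number $a'\eqdef F_\mu(a)=F_{\mu'}(a)$ is the largest point of $[0,a]$ in $E_\mu\cup\{0\}$, and also in $E_{\mu'}\cup\{0\}$. On $[0,a']$, both $M_\mu$ and $M_{\mu'}$ are linear with slope $\int y\dd\nu$. After $a'$, the two measures coincide. Hence $M_\mu=M_{\mu'}$. \qed

\end{document}
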